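# Mobile Push Advertising with Many Campaigns: The Cube-Root Cost of Two Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform sends each user at most one push message a day, is paid per click up to each campaign's budget, and observes clicks only between a few sending cycles. Wang, Truong, Zhu and Zhang showed that, for a fixed number of campaigns and smoothly distributed users, a second cycle lowers the regret from $O(\sqrt t)$ to $O(t^{1/4}\log t)$, where $t$ is the scale of the system. We ask what a cycle is worth when the number $m$ of campaigns is also large.

We keep their default message and assume bounded rewards and sparse targeting. Users fall into segments that generate at most $t$ expected clicks each, every segment meets a bounded number of campaigns, and every campaign meets a bounded number of segments. For otherwise arbitrary click probabilities and budgets, two cycles achieve regret $O(t^{1/3}\log^{2/3}t)$ per campaign against the fully adaptive optimum, uniformly in $m$. The exponent $1/3$ is optimal: for each fixed $K$, every $K$-cycle policy loses $\Omega(t^{1/(K+1)})$ per campaign on a sufficiently long chain of campaigns. We match this bound up to logarithms for every $K$ when each campaign either has one click probability across its audience or has click probabilities at most $t^{-1/2}$. In that class, $\Theta(\log t/\log\log t)$ cycles are necessary and sufficient for polylogarithmic regret per campaign.

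## 1. Introduction

Users take hours to respond to push messages, so a platform can revise its plan only a few times a day. Wang, Truong, Zhu and Zhang, henceforth WTZZ, modeled this problem for Alibaba and proposed the Reservation Algorithm. It holds back some users, observes the clicks of the rest, and redirects the reserve toward campaigns with unspent budgets.

In that algorithm, the reserve for each pair of campaigns is large enough to absorb the combined noise of *all* campaigns. This is harmless when $m$ is fixed. When all capacities are of order $t$, however, their regret bound contains a term of order at least $m^2t^{1/4}$. Once $m>t^{1/4}$, this exceeds the $O(m\sqrt t)$ regret of sending everything at once.

Does a second cycle still help on a platform with many campaigns? One might hope to size each reserve for local noise only, and lose about $t^{1/4}$ per campaign. The following informal calculation suggests that this hope is too optimistic.

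**Example 1.** Arrange the campaigns in a line. Each pair of neighbors shares $t$ users, and each campaign needs $t\pm\sqrt t$ users to exhaust its budget. A surplus at one campaign can be passed along the line to a deficit far away, but every link on the route must have users in reserve.

Suppose that $W$ users are reserved on each link. Noise can then be pooled over stretches of about $W^2/t$ campaigns. Each stretch is left with an imbalance of about $W$, which is $t/W$ per campaign. The reserved users also create new noise of size $\sqrt W$ per campaign. The two losses balance at $t^{1/3}$. With $K$ cycles, the balance becomes $t/W_1=W_1/W_2=\dots=\sqrt{W_{K-1}}=t^{1/(K+1)}$.

### 1.1. Overview of Algorithms and Contributions

We prove that this calculation is right for the chain, and that no sparse instance is worse for two cycles, up to logarithms. The results assume a dominant default message, bounded rewards and sparse targeting (Section 3). They need no density, uniqueness or nondegeneracy condition.

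- **Two cycles.** Our *Window Algorithm* has regret $O(m\,t^{1/3}\log^{2/3}t)$ (Theorem 3). To our knowledge, this is the first improvement on the static $\sqrt t$ per campaign that is uniform in $m$.
- **More cycles.** For fixed $K$, its $K$-cycle version has regret $O(m\,t^{1/(K+1)}\log^2t+m\bar p\sqrt t)$ (Theorem 4). Here $\bar p$ is the largest click probability among campaigns whose positive click probabilities are not all equal.
- **Lower bound.** For fixed $K$, every $K$-cycle policy has regret $\Omega(m\,t^{1/(K+1)})$ on the chain, once $m$ exceeds a constant times $t^{(K-1)/(K+1)}$ (Theorem 5). The chain has $\bar p=0$.

The main tool is Theorem 2. It says that confining the recourse on every link to a window of width $W$ costs only $O(t\log^2t/W)$ per campaign, whatever the size and shape of the sparse network. Its proof treats the sensitivities of dual prices as voltages in an electrical network.

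## 2. Literature Review

The closest work is WTZZ. We take from it the model, the view of click noise as a perturbation of capacity, and the rule of reserving users by probability ratios. Our Proposition 1 adapts their Theorems 4 and 5 to a single segment. Our lower bound does not contradict their result, because the chain has growing $m$ and does not satisfy their density assumption.

For a single target, Bartroff (2006) found the exponents $2^{-K}$ that govern $K$-stage sampling toward a boundary. Infrequent re-solving in revenue management is studied by Reiman and Wang (2008) and Bumpensanti and Wang (2020), and the latter need only $O(\log\log t)$ re-solves. Freund, Hssaine and Zhao (2023) balance loads by using flexibility only near the end of the horizon. These analyses keep the number of resources fixed. With many campaigns, the exponent decays harmonically in $K$ instead of geometrically.

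Yan, Wang and Ying (2024) use a Gaussian correction of the fluid program for degenerate restless bandits, in fixed dimension and with a unique fluid optimum. Our Theorem 1 is a coarser bound of that kind, but it holds uniformly in the dimension and without uniqueness.

Several ingredients are classical. Chains are central to process flexibility (Jordan and Graves 1995). The ratio $t/W$ echoes the queueing bound of Kingman (1962) and the domain argument of Imry and Ma (1975). Rebeschini and Tatikonda (2015) express the sensitivity of network flows through graph Laplacians. The proof of Theorem 1 uses determinant maximization in the manner of Lewis (1979), and Lindeberg replacement for martingales as in Bolthausen (1982).

## 3. Model Formulation

There are $n$ users and messages $0,1,\dots,m$.

**Clickthrough probabilities.** Each user receives at most one message. User $i$ clicks message $j$ with known probability $p_{ij}$, independently of everything else.

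**Reward and budget.** Messages $1,\dots,m$ are *campaigns*. Campaign $j$ pays $r_j\in[1,\rho]$ per click, up to an integer capacity $c_j\ge0$.

**Default message.** Message $0$ pays $r_0=1$ per click without limit. As in WTZZ, users like it best.

**Assumption 1.** $p_{i0}>0$ and $p_{i0}\ge p_{ij}$ for all $i,j$.

**Assumption 2 (Sparse targeting).** The users are partitioned into segments. Segment $s$ has a set $J_s$ of at most $d$ campaigns, and $p_{ij}=0$ for $i\in s$ and $j\notin J_s\cup\{0\}$. Each campaign lies in at most $d$ of the sets $J_s$. Finally, $\sum_{i\in s}p_{i0}\le t$ for every $s$.

We call this a *$(d,t)$-instance*, and take $t\ge3$. A *link* is a pair $(s,j)$ with $j\in J_s$. There are at most $dm$ links.

**Number of cycles.** A $K$-cycle policy sends $K$ batches. Each batch may depend on the responses to earlier batches.

**Objective.** If message $j$ receives $N_j$ clicks under policy $\Pi$, then
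$$V^\Pi=\mathbf E\Big[N_0+\sum_{j\ge1}r_j\min(N_j,c_j)\Big].$$

## 4. Performance Measure

The *regret* of $\Pi$ is $V^{OPT}-V^\Pi$, where OPT may use any number of cycles. Replacing a worthless message by the default cannot hurt. We therefore take OPT to be deterministic, to contact all users one at a time, and never to send a message that is exhausted or has zero click probability.

Throughout, $C,C_0,C_1,\dots$ denote constants that depend only on $d$ and $\rho$. The value of $C$ may change from line to line. We use two standard facts.

- *Gaussian Poincaré inequality.* If $\xi$ is a standard Gaussian vector and $f$ is Lipschitz, then $\operatorname{Var}f(\xi)\le\mathbf E|\nabla f(\xi)|^2$.
- *Mean central limit theorem* (Goldstein 2010). A sum of independent centered variables $X_i$ with total variance $\sigma^2>0$ can be coupled with a $N(0,\sigma^2)$ variable so that their expected distance is at most $C\sum_i\mathbf E|X_i|^3/\sigma^2$.

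## 5. Linear-Programming Formulation and Upper Bound on OPT

An *assignment* $x$ splits each user $i\in s$ over $J_s\cup\{0\}$. Its *loads* and *variances* are
$$L_{sj}(x)=\sum_{i\in s}x_{ij}p_{ij},\qquad L_j(x)=\sum_sL_{sj}(x),\qquad v_j(x)=\sum_ix_{ij}p_{ij}(1-p_{ij}).$$
For a campaign $j$ we have $v_j(x)\le L_j(x)\le dt$. For $b\in\mathbb R^m$, let
$$R(x;b)=L_0(x)+\sum_{j\ge1}r_j\min(L_j(x),b_j),\qquad F(b)=\max_xR(x;b).$$
The function $R$ is jointly concave, and is $\rho$-Lipschitz in $b$ for the $\ell_1$ norm. Moving excess load to the default shows that
$$R(x;b)+\sum_{j\ge1}(L_j(x)-b_j)^+\le F(b)\qquad\text{for }b\ge0.\tag{1}$$

The *Static Algorithm* samples each user's message from a maximizer of $R(\cdot;c)$. Each campaign's click count has variance at most $dt$, so
$$V^{Static}\ge F(c)-Cm\sqrt t.\tag{2}$$

The value $F(c)$ can exceed $V^{OPT}$ by order $m\sqrt t$, so we need a finer benchmark. Define $\Gamma(v)=\mathbf E\,F(c-\sqrt v\,\xi)$, where $\xi$ is standard Gaussian and the operations are coordinatewise.

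**Theorem 1.** *Fix $A>0$. If an assignment $x^*$ satisfies $R(x^*;c)\ge F(c)-Am\sqrt t$, then*
$$V^{OPT}\le\Gamma(v(x^*))+Cm\,t^{1/3}\sqrt{\log t},$$
*where $C$ may also depend on $A$.*

The difficulty is that OPT influences its own noise through its choice of users. The proof shows that near-optimal assignments have nearly the same variance in the directions in which $F$ bends.

## 6. The Window Algorithm

Let $\varphi_j(u)=\min_{1/2\le w\le r_j}wu$. Give each link a quota $\ell_{sj}$, and put
$$U_s(x;\ell)=L_{s0}(x)+\sum_{j\in J_s}\varphi_j(L_{sj}(x)-\ell_{sj}).$$
The *window program* with center $y$ and width $W\ge1$ is
$$F_{W,y}(b)=\max_{x,\ \|\ell-y\|_\infty\le W}\ \sum_sU_s(x;\ell)+\sum_{j\ge1}\Big[r_jb_j+\varphi_j\Big(\sum_s\ell_{sj}-b_j\Big)\Big].\tag{3}$$

Call a random vector $b$ a *forecast* if its coordinates are independent Gaussians with variances at most $2dt$. A *plan* for $b$ is a pair $(y,x^\circ)$ such that:

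- $y$ maximizes $\mathbf E\,F_{W,y}(b^+)$;
- $x^\circ$ maximizes $\sum_sU_s(\cdot;y)$ and splits at most $2d+1$ users in each segment.

A plan is *consistent* if it is a plan for the forecast $c-\sqrt{v(x^\circ)}\,\xi$.

**Lemma 1.** *(a) For $b\ge0$, every optimal $x$ in (3) satisfies $0\le F(b)-R(x;b)\le2\,(F(b)-F_{W,y}(b))$. Moreover, $F_{W,0}(b)=F(b)$ if $W\ge t$.*

*(b) Every forecast has a plan, and a consistent plan exists.*

Given a plan, a **reservation step** proceeds as follows in each segment $s$.

1. Reserve the users that $x^\circ$ splits.
2. For each ordered pair $j\ne k$ in $J_s\cup\{0\}$, list the users assigned wholly to $j$ in decreasing order of $p_{ik}/p_{ij}$. Let $R^{jk}$ be the shortest initial part of the list with $\sum p_{ij}\ge2\rho dW$, or the whole list if there is none. Reserve $R^{jk}$.
3. Send every unreserved user the message given by $x^\circ$.

Let $z$ be the partial assignment that is sent, and let $F^z(b)=\max_{x\ge z}R(x;b)$.

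**Proposition 1.** *The reserved users form a $(d,C_0W)$-instance, with $C_0\ge3$. Whenever $\|\ell-y\|_\infty\le W$, some maximizer of $\sum_sU_s(\cdot;\ell)$ satisfies $x\ge z$.*

**Window Algorithm (two cycles).**

1. Set $W=t^{2/3}\log^{4/3}t$, and perform a reservation step with a consistent plan.
2. Observe the noise $\delta_j$, the number of clicks on campaign $j$ minus $L_j(z)$. Maximize $R(x;c-\delta)$ over $x\ge z$, and sample the messages of the reserved users from the maximizer.

A consistent plan is a fixed point, and we make no claim about the time needed to compute it.

## 7. Overview of Analysis of the Window Algorithm

The regret splits into three gaps. The first lies between OPT and the Gaussian benchmark, and Theorem 1 bounds it. The second is the loss from committing to $z$, which Section 8 bounds by $O(mt\log^2t/W)$. The third is the noise of the reserved users, which costs $O(m\sqrt W)$.

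## 8. Bound on the Second Gap via Electrical Networks

Let $H$ be a symmetric matrix with nonpositive off-diagonal entries and row sums at least $\omega>0$. View it as a grounded network with conductances $\kappa_{aa'}=-H_{aa'}$. With $G=H^{-1}$, the entry $G_{ak}$ is the voltage at $a$ when a unit current enters at $k$.

**Lemma 2.** *For any set $\mathcal E$ of edges with positive conductance, any set of $m$ source nodes $k$, and any $\tau>0$,*
$$\sum_k\sum_{\{a,a'\}\in\mathcal E}\kappa_{aa'}(G_{ak}-G_{a'k})^2\le m\tau+\frac2{\omega\tau}\sum_{\{a,a'\}\in\mathcal E}\frac1{\kappa_{aa'}}.$$

Combining this inequality with the Poincaré inequality gives our main structural result.

**Theorem 2.** *For every forecast $b$ and every $W\ge1$,*
$$\mathbf E\,F(b^+)-\max_y\mathbf E\,F_{W,y}(b^+)\le\frac{Cm\,t\log^2t}{W}.$$

The difference $F(b)-F^z(b)$ depends only on $b^+$. By Proposition 1, program (3) has an optimal solution with $x\ge z$. Lemma 1(a) and Theorem 2 therefore show that every reservation step satisfies
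$$\mathbf E\,[F(b)-F^z(b)]\le\frac{Cm\,t\log^2t}{W}.\tag{4}$$

## 9. Regret of the Window Algorithm

**Theorem 3.** *On every $(d,t)$-instance, the two-cycle Window Algorithm has regret at most $Cm\,t^{1/3}\log^{2/3}t$.*

For more cycles, we repeat the reservation step on the reserved users. Call a campaign *homogeneous* if its positive click probabilities are all equal. Let $\bar p$ be the largest click probability of any non-homogeneous campaign, with $\bar p=0$ if there is none.

**Theorem 4.** *For every $K\ge1$ and every $(d,t)$-instance, some $K$-cycle policy has regret at most*
$$CKm\,\big(t^{1/(K+1)}\log^2t+\bar p\sqrt t\,\big).$$

## 10. Regret of Any Policy on the Chain

Let $t$ be even. The *chain* has $m$ campaigns with $r_j=2$ and $c_j=t/2$, and $m$ segments of $t$ users each. Segment $s<m$ has $J_s=\{s,s+1\}$, and $J_m=\{m\}$. Every user clicks the default and each eligible campaign with probability $1/2$. This is a $(2,t)$-instance with $\bar p=0$.

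**Theorem 5.** *There is an absolute constant $C$ such that, if $m\ge CK^4t^{(K-1)/(K+1)}$, every $K$-cycle policy on the chain has regret at least*
$$m\Big(\frac{t^{1/(K+1)}}{CK^2}-1\Big).$$

Now fix $d\ge2$ and $\rho\ge2$, and consider the worst case over $m$. For two cycles, the optimal regret per campaign is $t^{1/3}$ up to logarithms. When $\bar p\le t^{-1/2}$, it is $t^{1/(K+1)}$ up to logarithms for every fixed $K$. In that class, $K=\lceil\log t/\log\log t\rceil$ gives regret $O(\log^4t)$ per campaign, and Theorem 5 shows that any polylogarithmic bound needs $\Omega(\log t/\log\log t)$ cycles.

Two questions remain open. For $K\ge3$ and unrestricted probabilities, we only place the exponent between $1/(K+1)$ and $1/3$. We also do not determine the dependence on $d$.

## References

Bartroff, J. 2006. Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* **25**. arXiv:1105.2322.

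Bolthausen, E. 1982. Exact convergence rates in some martingale central limit theorems. *Annals of Probability* **10** 672–688.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66** 2993–3009.

Freund, D., C. Hssaine, J. Zhao. 2023. End-of-horizon load balancing problems: Algorithms and insights. arXiv:2306.01968.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Annals of Probability* **38** 1672–1689.

Imry, Y., S.-K. Ma. 1975. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters* **35** 1399–1401.

Jordan, W. C., S. C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* **41** 577–594.

Kingman, J. F. C. 1962. Some inequalities for the queue GI/G/1. *Biometrika* **49** 315–324.

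Lewis, D. R. 1979. Ellipsoids defined by Banach ideal norms. *Mathematika* **26** 18–29.

Rebeschini, P., S. Tatikonda. 2015. Locality in network optimization. arXiv:1509.06246.

Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* **33** 257–282.

Wang, X., V.-A. Truong, S. Zhu, Q. Zhang. Dynamic optimization of mobile push advertising campaigns. Manuscript.

Yan, C., W. Wang, L. Ying. 2024. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

## 11. Appendix

### Proof of Theorem 1

Put $\theta=t^{1/3}$, $v^*=v(x^*)$ and $f(u)=F(c-u)$. Let $x$ be the random final assignment of OPT, and let $\delta_j=N_j-L_j(x)$ for $j\ge1$. Then $\delta$ is the terminal value of a martingale, and $\mathbf E\delta_j^2\le dt$. Since $N_j\le c_j$,
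$$V^{OPT}=\mathbf E\,R(x;c-\delta)\le\mathbf Ef(\delta).$$
The equality and (2) also give
$$\mathbf E[F(c)-R(x;c)]\le Cm\sqrt t.\tag{5}$$

**Step 1: a variance identity.** For $w\in\prod_j[0,r_j]$, put $w_0=1$, $\gamma=r-w$ and $\eta_i=\max_jw_jp_{ij}$. By duality, $F(b)=\min_w\{\gamma\cdot b+\sum_i\eta_i\}$. The slack $S(x,w)=\gamma\cdot c+\sum_i\eta_i-R(x;c)$ is a sum of nonnegative terms:
$$S(x,w)=\sum_{i,j}x_{ij}(\eta_i-w_jp_{ij})+\sum_{j\ge1}\big[\gamma_j(c_j-L_j(x))^++w_j(L_j(x)-c_j)^+\big].$$

Let $e_j$ be the unit vectors of $\mathbb R^m$. Put $u_{ik}=p_{ik}e_k$ and $u_{i0}=0$. Define
$$h_j=(L_j(x)-c_j)^+-(L_j(x^*)-c_j)^+,$$
$$\alpha_j=\big[(c_j-L_j(x^*))^+-(c_j-L_j(x))^+\big]e_j+\sum_{i,k,l}x_{ik}x^*_{il}\,(u_{il}+u_{ik})_j\,(u_{il}-u_{ik}).$$
Since $\operatorname{diag}v(x)=\operatorname{diag}L(x)-\sum_{i,k}x_{ik}u_{ik}u_{ik}^\top$, we have
$$\operatorname{diag}(v(x)-v^*)=\sum_j\Big[h_je_je_j^\top+\tfrac12(\alpha_je_j^\top+e_j\alpha_j^\top)\Big].\tag{6}$$

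Both $|h_j|$ and $|\alpha_j|$ are at most $Ct$. The vector $\alpha_j$ is supported on the set $\mathcal N_j$ consisting of $j$ and the campaigns that share a segment with it. Note that $|\mathcal N_j|\le d^2$. By (1), (5) and the hypothesis on $x^*$,
$$\sum_j\mathbf E|h_j|\le Cm\sqrt t.\tag{7}$$

Next, $u_{ik}\cdot\gamma=r_kp_{ik}-\eta_i+(\eta_i-w_kp_{ik})$, also for $k=0$. The term $\eta_i$ cancels in $(u_{il}-u_{ik})\cdot\gamma$, and $\sum_j(u_{il}+u_{ik})_j\le2$. Hence there are numbers $a_j$, independent of $w$ and with $|a_j|\le Ct$, such that
$$\sum_j|\alpha_j\cdot\gamma-a_j|\le2\,[S(x,w)+S(x^*,w)]\qquad\text{for all }w.\tag{8}$$

**Step 2: adding inexpensive noise.** Let $Y=\sum_jB_j\xi_j$. Here the $\xi_j$ are standard Gaussians in $\mathbb R^{\mathcal N_j}$, independent of each other and of OPT, and the $B_j$ are invertible matrices on $\mathbb R^{\mathcal N_j}$. Choose the $B_j$ to maximize
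$$\mathbf Ef(\delta+Y)+\theta\sum_j\log|\det B_j|.$$
A maximizer exists. Indeed, $F(b)$ is at most a constant plus $\sum_j\min(b_j,0)$, so the first term decreases at least linearly in $\max_j\|B_j\|$.

Since $Y$ has a density, $f$ is almost surely differentiable at $\delta+Y$. Let $\gamma=-\nabla f(\delta+Y)$, so that $w=r-\gamma$ is dual optimal there. The first-order condition reads $\mathbf E[\gamma|_{\mathcal N_j}\xi_j^\top]=\theta B_j^{-\top}$. Consequently $\mathbf E[\gamma\cdot Y]=\theta\sum_j|\mathcal N_j|\le Cm\theta$, and concavity gives
$$\mathbf Ef(\delta)\le\mathbf Ef(\delta+Y)+Cm\theta.\tag{9}$$
Also $\gamma\cdot c+\sum_i\eta_i=f(\delta+Y)+\gamma\cdot(\delta+Y)$. By Jensen's inequality, its mean is at most $F(c)+Cm\sqrt t$.

Let primes denote an independent copy of $(\delta,(\xi_j),\gamma,w)$, and let $\mathbf E'$ average over that copy only. We have just shown that
$$\mathbf E\,\mathbf E'[S(x,w')+S(x^*,w')]\le Cm\sqrt t.$$
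The first-order condition gives $\theta B_j^{-1}\alpha_j=\mathbf E'[\xi_j'(\alpha_j\cdot\gamma'-a_j)]$. Truncating $|\xi_j'|$ at $C\sqrt{\log t}$ yields
$$\theta\,|B_j^{-1}\alpha_j|\le C\sqrt{\log t}\ \mathbf E'|\alpha_j\cdot\gamma'-a_j|+C.$$
By (8), we conclude that
$$\sum_j\mathbf E|B_j^{-1}\alpha_j|\le Cm\sqrt{t\log t}/\theta.\tag{10}$$

**Step 3: an increasing envelope.** Let $\mathcal F_\nu$ be the history of OPT after $\nu$ sends. Write $\alpha_j^\nu=\mathbf E[\alpha_j|\mathcal F_\nu]$ and $h_j^\nu=\mathbf E[h_j|\mathcal F_\nu]$. Call $j$ *bad* from the first time that $|B_j^{-1}\alpha_j^\nu|>\theta$ or $|h_j^\nu|>\theta^2$. By Doob's maximal inequality, (7) and (10), the expected number of campaigns that ever become bad is at most $Cm\sqrt{t\log t}/\theta^2$.

Extend all matrices by zero to $\mathbb R^m$. If $j$ is not bad, then $\alpha_j^\nu\alpha_j^{\nu\top}\preceq\theta^2B_jB_j^\top$. We also have $\pm(\alpha e_j^\top+e_j\alpha^\top)\preceq\alpha\alpha^\top/\theta^2+\theta^2e_je_j^\top$ for every $\alpha$. Thus (6) gives
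$$\pm\mathbf E[\operatorname{diag}(v(x)-v^*)|\mathcal F_\nu]\preceq E_\nu:=\tfrac12\sum_jB_jB_j^\top+2\theta^2I+C_1t\sum_{j\text{ bad at }\nu}I_{\mathcal N_j}.\tag{11}$$
The matrices $E_\nu$ are adapted and nondecreasing.

**Step 4: replacing clicks by Gaussians.** Let $\delta^\nu$ and $v^\nu$ be the noise and the variances accumulated over the first $\nu$ sends. Put
$$\Sigma_\nu=\operatorname{diag}(v^*-v^\nu)+E_\nu+\theta^2I,\qquad\Sigma_\nu'=\Sigma_\nu-\operatorname{diag}(v^{\nu+1}-v^\nu).$$
The vector $v^{\nu+1}$ is $\mathcal F_\nu$-measurable and is at most $v(x)$. Hence (11) gives $\Sigma_{\nu+1}\succeq\Sigma'_\nu\succeq\theta^2I$.

Write $f_\Sigma(u)=\mathbf Ef(u+N(0,\Sigma))$. By concavity, $f_\Sigma$ is nonincreasing in $\Sigma$. Since $f$ is Lipschitz, the third derivative of $f_{\Sigma'_\nu}$ along any coordinate is at most $C/\theta^2$ in absolute value.

Suppose that the next send has noise variance $q$, with $q=0$ for the default. Its centered click and a $N(0,q)$ variable have the same first two moments, and third absolute moments at most $2q$. Taylor's theorem gives
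$$\mathbf E[f_{\Sigma_{\nu+1}}(\delta^{\nu+1})|\mathcal F_\nu]\le\mathbf E[f_{\Sigma'_\nu}(\delta^{\nu+1})|\mathcal F_\nu]\le f_{\Sigma_\nu}(\delta^\nu)+Cq/\theta^2.$$
The variances $q$ sum to at most $mdt$, and $\Sigma_0\succeq\operatorname{diag}v^*$. Therefore
$$\mathbf Ef_{\Sigma_n}(\delta)\le\Gamma(v^*)+Cmt/\theta^2.$$

Finally, (11) gives $\Sigma_n\preceq2E_n+\theta^2I$. By the Lipschitz property and the count of bad campaigns,
$$\mathbf Ef_{\Sigma_n}(\delta)\ge\mathbf Ef(\delta+Y)-Cm\theta-C\sqrt t\cdot m\sqrt{t\log t}/\theta^2.$$
Combine the last two displays with (9), and recall that $\theta=t^{1/3}$. ∎

### Proof of Lemma 1

(a) Each $\varphi_j$ is superadditive. Hence the objective of (3) is at most
$$R(x;b)+\tfrac12\sum_{j\ge1}(L_j(x)-b_j)^+,$$
with equality when $\ell_{sj}=L_{sj}(x)$ on all links. Both claims follow from (1) and $0\le L_{sj}\le t$.

(b) Projecting a quota onto $[0,t]$ does not lower the objective of (3). Lowering a quota toward $t$ gains at rate $r_j$ in $U_s$ and loses at rate at most $r_j$ in the other term. Raising it toward $0$ loses at rate $1/2$ in $U_s$ and gains at rate at least $1/2$ in the other term. Projection is nonexpansive, so we may restrict the coordinates of $y$ to $[0,t]$.

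The function $F_{W,y}(b)$ is jointly continuous and is concave in $y$, so an optimal center exists. Now map $(y,x)$ to the product of two sets: the optimal centers in this box for the forecast $c-\sqrt{v(x)}\,\xi$, and the maximizers of $\sum_sU_s(\cdot;y)$. The map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

In each segment, the loads and the campaign variances impose at most $2d+1$ linear equations on the assignment. A vertex of the resulting polytope splits at most $2d+1$ users. Passing to such vertices gives a plan in the first case and a consistent plan in the second. ∎

### Proof of Proposition 1

Fix a segment and drop the index $s$. Put $y_0=\ell_0=0$. Any maximizer $x$ of $U(\cdot;\ell)$ has prices $w_0=1$ and $w_j\in\partial\varphi_j(L_j(x)-\ell_j)\subseteq[1/2,\rho]$ such that users go only to messages maximizing $w_jp_{ij}$. Let $w^\circ$ be prices for $x^\circ$ and $y$.

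If $x^\circ_{ij}>0$, then $p_{i0}\le\rho p_{ij}$. The reserved users therefore have total $p_{i0}$ at most $2d+1+d(d+1)\rho(2\rho dW+1)$. This proves the first claim.

Describe an assignment $x$ by *moves* $\mu_{ijk}\ge0$, the mass of user $i$ taken from $j$ to $k$, with $\sum_k\mu_{ijk}\le x^\circ_{ij}$. The *outflow* of $j$ is $O_j=\sum_{i,k}p_{ij}\mu_{ijk}$. Among all sets of moves that produce a maximizer of $U(\cdot;\ell)$, choose one of least total mass, and let $w$ be prices for it. Every positive move satisfies
$$w_j^\circ p_{ij}\ge w_k^\circ p_{ik},\qquad w_kp_{ik}\ge w_jp_{ij}.\tag{12}$$
Thus $w_j/w_j^\circ$ is nondecreasing along moves, and (12) holds with equality when this ratio does not change.

Let $\epsilon_j=(L_j(x)-\ell_j)-(L_j(x^\circ)-y_j)$. By concavity, $w_j/w^\circ_j\ge1$ if $\epsilon_j<0$, and $w_j/w^\circ_j\le1$ if $\epsilon_j>0$.

We claim that the graph of moves has no cycle, and no path from a node with $\epsilon<0$ to a node with $\epsilon>0$. On such a cycle or path the ratio would be constant, and on a path it would equal $1$. Reduce each of its moves by $\zeta/(w_jp_{ij})$ for a small $\zeta>0$. The loads of interior nodes do not change. At each end of a path, $U$ is linear in the load with slope $w_j=w_j^\circ$ over the relevant interval, so the two changes in value cancel. This contradicts minimality and proves the claim.

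For each $j$, one of two cases therefore holds.

- The set $\mathcal A$ consisting of $j$ and its ancestors has $\epsilon\ge0$ throughout. No move enters $\mathcal A$ from outside, so (12) gives $w_j^\circ O_j\le\sum_{k\in\mathcal A}w_k^\circ(L_k(x^\circ)-L_k(x))\le\rho dW$.
- The set $\mathcal D$ of proper descendants of $j$ has $\epsilon\le0$ throughout. No move leaves $\mathcal D$, so (12) gives $w_jO_j\le\sum_{k\in\mathcal D}w_k(L_k(x)-L_k(x^\circ))\le\rho dW$.

In both cases $O_j\le2\rho dW$.

Among all sets of moves that obey these outflow bounds and produce a maximizer, now choose one with the least outflow from unreserved users. Suppose that an unreserved user $i$ is moved from $j$ to $k$. Then $R^{jk}$ has load at least $2\rho dW$, so one of its users is not fully moved. Move a little of that user instead of $i$, keeping $O_j$ fixed. By the ordering that defines $R^{jk}$, the load of $k$ does not fall. Since $U$ is nondecreasing in the loads, this contradicts the choice of moves. Hence $x\ge z$. ∎

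### Proof of Lemma 2

The matrix $G$ is entrywise nonnegative, and $H\mathbf 1\ge\omega\mathbf 1$ gives $\sum_kG_{ak}\le1/\omega$.

Fix $k$ and a level $\lambda\ge0$. Sum the equations $HG_{\cdot k}=e_k$ over the nodes with voltage above $\lambda$. This shows that the total current on the edges crossing level $\lambda$ is at most $1$.

Integrating over $\lambda\in[0,\tau]$, the edges with both voltages at most $\tau$ contribute at most $\tau$ to the inner sum. Any other edge carries current at most $1$, and so contributes at most $1/\kappa_{aa'}$. A given edge has an endpoint with voltage above $\tau$ for at most $2/(\omega\tau)$ sources $k$. Summing over $k$ proves the lemma. ∎

### Proof of Theorem 2

In this proof, write $b$ for $b^+$, and let $V(W)=\max_y\mathbf EF_{W,y}(b)$. By Lemma 1(a), $V(W)=\mathbf EF(b)$ for $W\ge t$. It suffices to prove that
$$V(2W)-V(W)\le Cmt\log^2t/W\qquad\text{for }1\le W\le t,\tag{13}$$
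since we can then sum over $W,2W,4W,\dots$.

**Step 1: a regularized dual.** Give each campaign a price $w_j$ and each link a price $w_{sj}$, all in $[1/2,r_j]$. We call campaigns and links *nodes*. The minimax theorem gives
$$F_{W,y}(b)=\min_w\Big\{D(w;b,y)+W\sum_{s,j}|w_{sj}-w_j|\Big\},$$
where
$$D=\sum_j(r_j-w_j)b_j+\sum_s\sum_{i\in s}\max\Big(p_{i0},\max_{j\in J_s}w_{sj}p_{ij}\Big)+\sum_{s,j}y_{sj}(w_j-w_{sj}).$$

Put $u_{sj}=w_{sj}/w_j-1$, $\lambda=\log(1+2\rho t)$ and $\Delta=W/\lambda$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(u)=1/(|u|+1/t)$. Then $0\le\Delta w_j\psi(u_{sj})\le W|w_{sj}-w_j|$.

For a node $a$ belonging to campaign $j$, let $\beta_a(w)=-\sqrt{(w-1/2)(r_j-w)}$. Then $-\rho\le\beta_a\le0$ and $\beta_a''\ge2/\rho$.

Let $g>0$, to be chosen below. Form $\tilde D$ from $D$ by adding
$$\Delta\sum_{s,j}w_j\psi(u_{sj})+g\sum_a\beta_a(w_a),$$
and by replacing each user's maximum with the $\ell_q$ norm of the same terms. Take $q\ge2$ so large that this replacement adds at most $gm$ in total. Then
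$$D-Cgm\le\tilde D\le D+gm+W\sum_{s,j}|w_{sj}-w_j|.\tag{14}$$

The function $\tilde D$ is strongly convex in $w$, and each $\beta_a$ has infinite slope at its endpoints. The minimizer $w(b,y)$ is therefore interior, and is continuously differentiable by the implicit function theorem. Let $\Phi(b,y)$ be the minimum value.

Testing with $w_j=3/4$ and $w_{sj}=3/4+\operatorname{sign}(y_{sj})/4$ shows that $\mathbf E\Phi(b,y)\to-\infty$ as $|y|\to\infty$. So $\mathbf E\Phi$ has a maximizer $y^\circ$. From now on, $w=w(b,y^\circ)$. The first-order condition for $y^\circ$ is
$$\mathbf E[w_{sj}-w_j]=0\qquad\text{on every link}.\tag{15}$$

By (14), $V(W)\ge\mathbf E\Phi(b,y^\circ)-gm$. By (15), $\mathbf ED(w;b,y)$ does not depend on $y$. Using $w$ as a dual solution at width $2W$, we obtain
$$V(2W)-V(W)\le Cgm+2\rho WX,\qquad X:=\sum_{s,j}\mathbf E\big[|u_{sj}|+1/t\big].\tag{16}$$

**Step 2: the Poincaré inequality.** Fix a link and write $u=u_{sj}$. By (15), $\mathbf E[w_ju]=0$. Hence $\mathbf Eu^+$ and $\mathbf Eu^-$ are within a factor $2\rho$ of each other.

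One of $u^+$ and $u^-$ vanishes with probability at least $1/2$. Say it is $u^+$; the other case is symmetric. Then $\chi=\sqrt{u^++1/t}-\sqrt{1/t}$ satisfies $\mathbf E\chi^2\le2\operatorname{Var}\chi$ and $u^+\le2\chi^2+1/t$. Apply the Poincaré inequality to $\chi$ and sum over the links. With $\partial_k=\partial/\partial b_k$, this gives
$$X\le\frac{Cm}t+Ct\,\mathbf E\sum_{k=1}^m\sum_{s,j}\frac{(\partial_ku_{sj})^2}{|u_{sj}|+1/t}.\tag{17}$$

**Step 3: the network.** Let $H=\operatorname{diag}(w)\,\nabla_w^2\tilde D\,\operatorname{diag}(w)$. It receives three kinds of contribution.

- The term $\Delta w_j\psi(u_{sj})$ contributes an edge between link $(s,j)$ and campaign $j$, with zero row sums and conductance
$$\kappa_{sj}=\frac{\Delta\,w_{sj}^2/w_j}{|u_{sj}|+1/t}.$$
- Each $\ell_q$ norm contributes nonpositive off-diagonal entries and nonnegative row sums. To see this, give the default a variable price $w_0$. The norm is then homogeneous of degree one and has nonpositive mixed partial derivatives, so its scaled Hessian has zero row sums. Deleting the row and column of $w_0$ can only raise them.
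- The terms $g\beta_a$ contribute at least $g/(2\rho)$ to each diagonal entry.

Thus Lemma 2 applies with $\omega=g/(2\rho)$. Differentiating $\nabla_w\tilde D=0$ gives $\nabla_w^2\tilde D\,\partial_kw=e_k$. Hence $\partial_k\log w_a=w_kG_{ak}$, and
$$\frac{(\partial_ku_{sj})^2}{|u_{sj}|+1/t}\le\frac C\Delta\,\kappa_{sj}\,(G_{(s,j),k}-G_{jk})^2.$$

We have $\mathbf E\sum_{s,j}1/\kappa_{sj}\le CX/\Delta$. Applying Lemma 2 with $\tau=1/\Delta$ in (17) gives
$$X\le\frac{Cm}t+\frac{Cmt}{\Delta^2}+\frac{C_2t}{\Delta g}\,X,$$
where the constants do not depend on $g$ or $q$.

Choose $g=2C_2t/\Delta$. Since $X$ is finite and $\Delta\le t$, it follows that $X\le Cmt/\Delta^2$. Substituting in (16) gives $V(2W)-V(W)\le Cmt\lambda^2/W$, which is (13). ∎

### Proof of Theorem 3

Let $v=v(x^\circ)$ and $b=c-\sqrt v\,\xi$. Our choice of $W$ makes $t\log^2t/W=\sqrt W$. By (4),
$$\mathbf EF^z(b)\ge\Gamma(v)-Cm\sqrt W.\tag{18}$$

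Let $x^*\ge z$ attain $F^z(c)$. By concavity, $R(x^*;c)\ge\mathbf EF^z(b)\ge F(c)-Cm\sqrt t$, so Theorem 1 applies to $x^*$. By Proposition 1, both $v(x^*)$ and $v(z)$ are within $CW$ of $v$ in every coordinate. Hence
$$V^{OPT}\le\Gamma(v)+Cm\sqrt W.\tag{19}$$

Now let $x$ be the second-cycle solution, and let $\delta'$ be the second-cycle noise. Then $N_j=L_j(x)+\delta_j+\delta'_j$, so
$$\min(N_j,c_j)\ge\delta_j+\min(L_j(x),c_j-\delta_j)-|\delta_j'|.$$
Since $\mathbf E\delta_j=0$ and $\mathbf E|\delta'_j|\le C\sqrt W$, the algorithm earns at least $\mathbf EF^z(c-\delta)-Cm\sqrt W$.

The $\delta_j$ are independent. By the mean central limit theorem, each can be coupled with a $N(0,v_j(z))$ variable at expected distance at most $C$. It can therefore be coupled with $\sqrt{v_j}\,\xi_j$ at expected distance at most $C\sqrt W$. So the algorithm earns at least $\mathbf EF^z(b)-Cm\sqrt W$. Combine this with (18) and (19). ∎

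### Proof of Theorem 4

**Step 1: clocks.** We generate the clicks of each campaign from its own independent clock.

- For a homogeneous campaign with probability $q$, each send to its audience advances the clock by $q$ and tosses a coin with success probability $q$.
- For any other campaign, the clock carries a unit-rate Poisson process. A send with probability $p$ runs the clock until the next point or for time $-\log(1-p)$, whichever comes first. It is a click if a point is reached.

In both cases the expected advance equals the click probability. Its variance is $0$ in the first case and at most $8p^3$ in the second. Indeed, for $p\le1/2$ it is at most $|\log(1-p)|^3/3$, and it is always at most $1$. Therefore, under any policy, the final clock reading $\tau_j$ satisfies
$$\mathbf E|\tau_j-L_j|\le C\bar p\sqrt t.\tag{20}$$

Let $\Theta_j$ be the clock time of the $c_j$-th click. The vector $\Theta$ has independent coordinates and mean $c$, and it does not depend on the policy. Summing over the sends made while budget remains gives $\mathbf E\min(N_j,c_j)=\mathbf E\min(\tau_j,\Theta_j)$. By (20), a policy with realized assignment $x$, complete or partial, has expected reward within $Cm\bar p\sqrt t$ of $\mathbf ER(x;\Theta)$. In particular,
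$$V^{OPT}\le\mathbf EF(\Theta)+Cm\bar p\sqrt t.\tag{21}$$

**Step 2: one cycle.** Each $\Theta_j$ is a sum of $c_j$ independent exponential or scaled geometric variables. Each of these has mean $1$, variance at most $1$, and third absolute central moment at most a constant times its variance.

We choose a forecast $b$ as follows. If $c_j\le2dt$, let $b_j$ be Gaussian with the mean and variance of $\Theta_j$. The two can be coupled at expected distance at most $C$. If $c_j>2dt$, let $b_j=c_j$. In that case only $\min(\Theta_j,dt)$ affects $R$, and
$$\mathbf E(dt-\Theta_j)^+\le\frac{\operatorname{Var}\Theta_j}{4(c_j-dt)}\le\frac12.$$

Perform a reservation step with a plan for $b$. By (4),
$$\mathbf EF(\Theta)\le\mathbf EF^z(\Theta)+Cm(1+t\log^2t/W).$$
Let $F'$ denote the function $F$ for the reserved users alone. Then
$$F^z(\Theta)=R(z;\Theta)+F'\big((\Theta-L(z))^+\big).$$
By (20), we may replace $L(z)$ by the clock readings $\tau$ at the end of the cycle. Given the history of the cycle, $\Theta'=(\Theta-\tau)^+$ has the law of the vector $\Theta$ for the remaining capacities. Hence
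$$\mathbf EF(\Theta)\le\mathbf E[\text{reward of the cycle}]+\mathbf EF'(\Theta')+Cm\big(1+t\log^2t/W+\bar p\sqrt t\big).\tag{22}$$

**Step 3: iteration.** Put $\Lambda=t^{1/(K+1)}$ and $t_k=t/\Lambda^{k-1}$. In cycle $k$, the remaining users form a $(d,t_k)$-instance.

If $k<K$ and $t_{k+1}\ge C_0$, apply Step 2 with $W=t_{k+1}/C_0$. The last term of (22) is then at most $Cm(\Lambda\log^2t+\bar p\sqrt t)$.

Otherwise $t_k\le C_0\Lambda^2$, and we finish with the Static Algorithm. For the remaining instance, Jensen's inequality gives $\mathbf EF(\Theta)\le F(c)$, so by (2) this last cycle loses at most $Cm\Lambda$. Summing over the cycles and using (21) proves the theorem. ∎

### Proof of Theorem 5

Generate the responses to campaign $j$ from a sequence of fair coins, and let $T_j$ be the position of the $c_j$-th head. The $T_j$ are independent, with mean $t$ and variance $t$. A user sent to a campaign with remaining budget is worth $1$ in expectation, and a user sent the default is worth $1/2$.

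**Step 1: a good sequential policy.** Process the campaigns from left to right. Campaign $j$ uses the $Y_{j-1}$ leftover users of segment $j-1$ and then the users of segment $j$. It takes them one at a time, until its budget or the users run out. All unused users finally receive the default.

Put $Y_0=0$ and $X_j=Y_{j-1}+t-T_j$. Then $Y_j$ is the projection of $X_j$ onto $[0,t]$, and exactly $Y_m+\sum_j(X_j-t)^+$ users receive the default. We have
$$\mathbf EX_j^2=\mathbf EY_{j-1}^2+t,\qquad X_j^2\ge Y_j^2+2t(X_j-t)^+.$$
Summing over $j$ gives $\mathbf EY_m^2+2t\sum_j\mathbf E(X_j-t)^+\le mt$. Hence
$$V^{OPT}\ge mt-m/4-\sqrt{mt}/2.\tag{23}$$

**Step 2: the loss of a $K$-cycle policy.** Let $\mathcal F_k$ be the history after cycle $k$, including all of the policy's randomization. After cycle $k$, define:

- $M_j^k$, the number of eligible users who have been sent campaign $j$;
- $a_j^k$, the remaining capacity of campaign $j$, with $a_{m+1}^k=0$;
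- $Z_s^k$, the number of users of segment $s$ who have not been sent a campaign in $J_s$.

Both $M^k$ and $Z^k$ are $\mathcal F_{k-1}$-measurable. Write $M=M^K$, $Z=Z^K$ and $\varepsilon=m^{-1}\sum_j\mathbf E|T_j-M_j|$. Since $\sum_sZ_s=mt-\sum_jM_j$, we have $\sum_s\mathbf EZ_s\le\varepsilon m$ and
$$V^\Pi\le\mathbf E\Big[\sum_j\min(M_j,T_j)+\tfrac12\sum_sZ_s\Big]=mt-\varepsilon m/2.\tag{24}$$

Put $\Lambda=t^{1/(K+1)}$ and $u_k=t/\Lambda^k$. Call segment $s$ *$k$-thin* if $Z_s^k\le u_k$, and *$k$-low* if $a_s^k+a_{s+1}^k<u_k/4$. Let $g_k$ and $f_k$ be the expected fractions of $k$-thin and $k$-low segments. Then $f_0=0$, and Markov's inequality gives $g_K\ge1-\varepsilon/\Lambda$.

**Step 3: low segments are usually thin.** We have $M_j-M_j^k\le(T_j-M_j^k)^++|T_j-M_j|$ and $\mathbf E[(T_j-M_j^k)^+|\mathcal F_k]=2a_j^k$. Therefore
$$Z_s^k-2(a_s^k+a_{s+1}^k)\le\mathbf E\Big[Z_s+\sum_{j\in J_s}|T_j-M_j|\ \Big|\ \mathcal F_k\Big].$$
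For a segment that is $k$-low but not $k$-thin, the left side exceeds $u_k/2\ge\Lambda/2$. Summing over $s$ gives
$$f_k\le g_k+6\varepsilon/\Lambda.\tag{25}$$

**Step 4: thin segments are costly.** There is an absolute $\zeta>0$ such that a sum of $a\ge1$ independent geometric variables with parameter $1/2$ has expected distance at least $\zeta\sqrt a$ from every constant. This follows by symmetrizing and comparing second and fourth moments.

Fix $1\le k\le K$ and condition on $\mathcal F_{k-1}$. Cut the segments into consecutive blocks of length
$$\ell=\big\lceil32\zeta^{-2}(K+1)u_k^2/u_{k-1}\big\rceil,$$
leaving out fewer than $\ell$ segments. Since $u_k^2/u_{k-1}=\Lambda^{K-k}\ge1$, we have $\ell\le CKu_k/\Lambda\le CK\Lambda^{K-1}$.

Call a block *rich* if at least $\ell/(K+1)$ of its segments are not $(k-1)$-low. The blocks that are not rich contain at most $1+1/K$ times as many segments as there are $(k-1)$-low segments. The campaigns linked to a rich block have total remaining capacity at least
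$$\frac{\ell u_{k-1}}{8(K+1)}\ge\frac{4u_k^2}{\zeta^2}.$$

Let $Q$ be the number of rich blocks that contain a $k$-thin segment. Pick one $k$-thin segment from the first, third, fifth, and so on, of these blocks. Two consecutive picks $s<s'$ enclose an interval $I=\{s+1,\dots,s'\}$ of campaigns, which includes all campaigns linked to some rich block. There are at least $Q/2-1$ such intervals, and they are disjoint.

After cycle $k$, the two boundary segments send at most $2u_k$ users into $I$. Each interior segment $s''$ sends exactly $Z^k_{s''}-Z_{s''}$. Hence, for some $\mathcal F_{k-1}$-measurable number $y$,
$$\Big|\sum_{j\in I}M_j-y\Big|\le u_k+\sum_{s<s''<s'}Z_{s''}.$$
On the other hand, $\sum_{j\in I}T_j$ is a known number plus $\sum_{j\in I}a_j^{k-1}$ fresh geometric variables. Its conditional expected distance from $y$ is therefore at least $2u_k$. It follows that
$$\mathbf E\Big[\sum_{j\in I}|T_j-M_j|+\sum_{s<s''<s'}Z_{s''}\ \Big|\ \mathcal F_{k-1}\Big]\ge u_k.$$

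Summing over the intervals gives $u_k(\mathbf EQ/2-1)\le2\varepsilon m$. Every $k$-thin segment lies in one of the $Q$ blocks, in a block that is not rich, or among the segments left out. Consequently,
$$g_k\le\Big(1+\frac1K\Big)f_{k-1}+\frac{4\varepsilon\ell}{u_k}+\frac{3\ell}m\le\Big(1+\frac1K\Big)f_{k-1}+CK\Big(\frac\varepsilon\Lambda+\frac{\Lambda^{K-1}}m\Big).\tag{26}$$

**Step 5: conclusion.** Iterating (25) and (26) from $f_0=0$ gives
$$1-\frac\varepsilon\Lambda\le g_K\le CK^2\Big(\frac\varepsilon\Lambda+\frac{\Lambda^{K-1}}m\Big).$$
If $m\ge C_3K^4\Lambda^{K-1}$ with $C_3$ large, this forces $\varepsilon\ge\Lambda/(C_4K^2)$, where $C_4$ does not depend on $C_3$. The same condition gives $\sqrt{t/m}\le\Lambda/(\sqrt{C_3}K^2)$. Taking $C_3\ge4C_4^2$ and subtracting (24) from (23), we obtain
$$V^{OPT}-V^\Pi\ge m\Big(\frac{\Lambda}{4C_4K^2}-\frac14\Big).\qquad∎$$
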